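\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\twon}[1]{\left\|#1\right\|_2}
\newcommand{\onen}[1]{\left\|#1\right\|_1}
\newcommand{\frobn}[1]{\left\|#1\right\|_{\mathrm F}}
\newcommand{\atomn}[1]{\left\|#1\right\|_{\mathcal A}}
\newcommand{\mixn}[1]{\left\|#1\right\|_{2,1}}
\newcommand{\inp}[1]{\left\langle#1\right\rangle}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{On the Worst-Case Channel Gain of Convex Optimization in Frequency Estimation and Joint Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

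\begin{document}
\maketitle

\begin{abstract}
Convex methods for multichannel frequency estimation and joint sparse recovery are commonly held to profit from extra channels only on average. Recovering all signals of length $N$ with $K$ components takes order $K\log(N/K)$ measurements per channel, just as with one channel. We show that this barrier is due to strongly correlated sources, and we determine what replaces it. Let $r$ be a lower bound on the stable rank of the row-normalized source matrix. With one Gaussian matrix having order $K\left(1+\frac{\log(N/K)}{\log 2r}\right)$ rows, atomic norm minimization recovers every such signal whose frequencies are separated by $3/N$, and is robust to noise. No measurement matrix achieves a smaller order. For $\ell_{2,1}$ minimization on the Fourier grid we find the exact Gaussian threshold. It is asymptotically $K\max\left\{4\left(1-\frac KN\right),1+\frac{\log(N/K)}{\log r}\right\}$ when $1\ll r\ll K$, and the first term becomes $2-\frac KN$ for nearly uncorrelated sources.
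\end{abstract}

\section{Introduction}

Many sensing systems must estimate a few frequencies that several data channels have in common. The noiseless data form an $N\times L$ matrix
\begin{equation}
\m Y^o=\sum_{k=1}^K\m a(f_k)\m s_k,\qquad \m a(f)=N^{-1/2}\left[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}\right]^T. \label{eq:model}
\end{equation}
Here $\cT=\{f_k\}$ is a subset of the circle $\mathbb T=\mathbb R/\mathbb Z$, and the sources $\m s_k\in\bC^{1\times L}$ are nonzero. We observe $\m\Psi\m Y^o$, where the same $M\times N$ matrix $\m\Psi$ acts on every channel. In array processing there are $N$ antennas and $L$ snapshots, and $\m\Psi$ selects or combines antennas to feed $M$ receivers.

Yang, Tang, Eldar and Xie \cite{ytex} proved that channels reduce the number of samples needed by atomic norm minimization. If $\m\Psi$ selects rows at random, then order $\max\{\log^2N,\,K(\log K)(1+\frac1L\log N)\}$ rows suffice. This is an average-case result in two respects: the frequencies are fixed before $\m\Psi$ is drawn, and the sources are random.

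A receiver, however, is built once and must then handle whichever sources appear. For such \emph{uniform} guarantees the accepted answer is negative. Coherent sources reproduce the single-channel problem, which requires order $K\log(N/K)$ measurements \cite{fr}. Requiring the source matrix to have full rank does not help, and for this reason convex methods are called rank blind \cite{de}.

We show that the answer changes when rank is measured stably. Let $\m\Phi$ be the $K\times L$ matrix with rows $\m\phi_k=\m s_k/\twon{\m s_k}$. Its stable rank is
\[
\sr(\m\Phi)=\frac{\frobn{\m\Phi}^2}{\twon{\m\Phi}^2}=\frac{K}{\lambda_{\max}(\m\Phi\m\Phi^H)}\in[1,\min\{K,L\}].
\]
The matrix $\m\Phi\m\Phi^H$ is the sample correlation matrix of the sources, so source powers play no role. If the sources form $r$ mutually orthogonal groups of $K/r$ coherent sources, the stable rank is $r$. For independent uniform phases, as in \cite{ytex}, it is of order $\min\{K,L\}$ with high probability \cite{versh}. We write $\Delta_\cT$ for the smallest wrap-around distance between two frequencies.

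\begin{thm}\label{thm:main}
There are numerical constants $C,c>0$ for which the following holds. Let $N\ge2400$ and $1\le r\le K\le N/3$. Call a signal \eqref{eq:model} admissible if $\Delta_\cT\ge3/N$ and $\sr(\m\Phi)\ge r$.

(a) Let $\m\Psi$ have independent $\mathcal{CN}(0,1)$ entries, with
\begin{equation}
M\ge CK\left(1+\frac{\log(N/K)}{\log(2r)}\right).\label{eq:M}
\end{equation}
With probability at least $1-4e^{-cM}$, for all $L$ and all admissible signals simultaneously, the convex program \eqref{eq:anm} below recovers $\m Y^o$ and $\cT$ uniquely from $\m\Psi\m Y^o$. On the same event, if the data contain noise of Frobenius norm at most $\varepsilon\sqrt M$, every solution $\widehat{\m Y}$ satisfies
\begin{equation}
\|\widehat{\m Y}-\m Y^o\|_{\mathrm F}\le C(N/K)^{4K/M}\varepsilon.\label{eq:noise}
\end{equation}

(b) Let $K\ge2$ and $L\ge r$, and let $\m\Psi$ be any $M\times N$ matrix for which \eqref{eq:anm} recovers every admissible $L$-channel signal from noiseless data. Then \eqref{eq:M} holds with $c$ in place of $C$.
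\end{thm}

The uniform channel gain is therefore of order $\log r$, until $M$ reaches order $K$. If $r\ge(N/K)^\alpha$ for a fixed $\alpha>0$, then $O(K)$ measurements serve all signals at once. This matches in order the parameter count $K(1+\frac1{2L})$ of \cite{ytex}.

When the frequencies lie on the grid $\{g/N\}$, the problem is ordinary joint sparse recovery with a Gaussian matrix. No separation is needed, and the threshold can be found exactly.

\begin{thm}\label{thm:sharp}
Let $\m\Psi$ have independent $\mathcal{CN}(0,1)$ entries. Consider a sequence of problems with $r\le K$ and
\[
r\to\infty,\qquad \frac KN\to\rho\in[0,\tfrac12),\qquad \frac{\log(N/K)}{\log r}\to\beta\in[0,\infty),\qquad \frac MK\to m\in(0,\infty).
\]
Assume that $r/K$ tends to $0$ or to $1$, and set
\begin{equation}
m^*=\begin{cases}\max\{4(1-\rho),\ 1+\beta\},& r/K\to0,\\ \max\{2-\rho,\ 1+\beta\},& r/K\to1.\end{cases}\label{eq:mstar}
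\end{equation}
Consider the event that $\ell_{2,1}$ minimization \eqref{eq:l21} recovers every signal with $K$ frequencies on the grid, any number of channels, and $\sr(\m\Phi)\ge r$. Its probability tends to one if $m>m^*$, and to zero if $m<m^*$.
\end{thm}

For example, $(4+o(1))K$ measurements suffice once $r\ge(N/K)^{1/3}$ and $r\to\infty$. For nearly uncorrelated sources and $N=K^2$, $(2+o(1))K$ suffice, whereas one channel requires order $K\log K$. If $r/K$ tends to a limit in $(0,1)$, monotonicity in $r$ places the transition between the two values in \eqref{eq:mstar}.

If the phases are random and only the support is adversarial, logarithmically many channels give the smaller threshold.

\begin{cor}\label{cor:random}
Let $K\to\infty$, $K/N\to\rho<\frac12$, $\log N/\log K\to\gamma<\infty$ and $M/K\to m>\max\{2-\rho,\gamma\}$. There is $c>0$ such that, with probability tending to one, the Gaussian matrix $\m\Psi$ has the following property. For every support of size $K$ on the grid and every $L$, if the $\m\phi_k$ are independent and uniform on the unit sphere, then \eqref{eq:l21} fails with probability at most $Ne^{-cL}$.
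\end{cor}

The positive results concern Gaussian combining, so they do not contain the row-selection theorem of \cite{ytex}. In fact they are false for uniformly random row selection. If $N=K^2$ and $f_k=k/K$, then $O(K)$ random rows miss some residue class modulo $K$ with high probability, and the sources are not identifiable.

The proofs rest on one observation. For the worst support, $\m\Psi$ is very badly conditioned. Nevertheless it lies within Frobenius distance $O(\sqrt{K\log(N/K)})$ of a matrix that behaves typically on that support. We build a dual certificate for this nearby matrix. Its spectral norm is $O(r^{-1/2})$, so it is insensitive to the perturbation. The remaining error can be absorbed as long as the conditioning is somewhat better than $\sqrt r$.

Section \ref{sec:prior} reviews related work, and Section \ref{sec:anm} states the convex programs. Sections \ref{sec:proof1} and \ref{sec:proof2} prove the two theorems. Section \ref{sec:concl} concludes, and the Appendix contains the auxiliary proofs.

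We write $\inp{\m X,\m Y}=\Re\tr(\m X^H\m Y)$. The symbols $\twon\cdot$, $\frobn\cdot$ and $\mixn\cdot$ denote the Euclidean or spectral norm, the Frobenius norm, and the sum of the row norms. A subscript selects rows, except that $\m\Psi_T$ and $\m\psi_j$ denote columns of $\m\Psi$. A Gaussian matrix always has independent $\mathcal{CN}(0,1)$ entries. Unnumbered constants $C,c$ may change from line to line.

\section{Prior Art}\label{sec:prior}

For $\ell_{2,1}$ minimization, recovery of all jointly sparse signals is governed by the single-channel null space property \cite{vdbf,ll}. Davies and Eldar \cite{de} showed that failures occur at every rank. Their examples are small perturbations of rank-one signals, which is consistent with our results. Methods designed to exploit rank have been greedy, subspace based or nonconvex \cite{de,lbj,ptw}. Uniform guarantees based on restricted isometries cover all amplitudes, and so cannot go below order $K\log(N/K)$.

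Average-case channel gains were proved in \cite{grsv,er} on a grid and in \cite{ytex} off the grid. The latter work builds on \cite{cfg,tbsr,yx}. The quantity $\twon{\m\Phi}^2$ is the sparsity-overlap function of Obozinski, Wainwright and Jordan \cite{owj}. They showed that $\twon{\m\Phi}^2\log(N-K)$ governs support recovery by the group Lasso for one fixed signal. Source correlation also enters the deterministic resolution estimates of \cite{bk}. Uniform gains are known for fusion frames \cite{adr}, where the decoder is given a subspace containing each row. Our decoder has no such information.

The curves $4\rho(1-\rho)$ and $\rho(2-\rho)$ for $M/N$ appear in Stojnic's large-block analysis of block-sparse recovery \cite{stoj}. There an unstructured Gaussian matrix acts on all $NL$ unknowns. Coherent sources are then no obstacle, and the term $1+\beta$ does not arise. Ratios of the form $\log(N/K)/\log C$ are familiar from sparse approximation with a large approximation factor $C$ \cite{pw}. To our knowledge, no earlier result gives uniform convex recovery below order $K\log(N/K)$ with one matrix shared by all channels and no side information at the decoder.

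Our tools are classical. They are Gaussian isoperimetry \cite{ledoux}, Maurey's empirical method \cite{pisier}, and the spectral theory of sample covariance matrices \cite{silv,bs}. We also use the full-data certificate of Fernandez-Granda \cite{fg}. The proof of Theorem \ref{thm:main}(b) adapts the volume argument in \cite[Ch.~10]{fr}.

\section{Multichannel Atomic Norm Minimization}\label{sec:anm}

The atomic norm \cite{yx} is
\[
\atomn{\m Y}=\min\Big\{\sum_j\twon{\m z_j}:\ \m Y=\sum_j\m a(t_j)\m z_j\Big\},
\]
and its dual norm is $\sup_f\twon{\m a^H(f)\m V}$. Given data $\m R$ with $\frobn{\m R-\m\Psi\m Y^o}\le\varepsilon\sqrt M$, we solve
\begin{equation}
\min_{\m Y}\atomn{\m Y}\quad\text{subject to}\quad\frobn{\m\Psi\m Y-\m R}\le\varepsilon\sqrt M.\label{eq:anm}
\end{equation}
This is a semidefinite program \cite{yx}. The estimated frequencies are those of a decomposition attaining the atomic norm of the solution. Neither $K$ nor $r$ is an input.

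We use two consequences of duality and Bernstein's inequality for trigonometric polynomials. First,
\begin{equation}
\|\m a^{(l)}(f)\m z\|_{\mathcal A}\le(2\pi N)^l\twon{\m z}.\label{eq:bern}
\end{equation}
Second, a dual polynomial attains at least half of its maximum norm on the grid of size $7N$. Hence every $\m Z$ has a representation
\begin{equation}
\m Z=\sum_{g=1}^{7N}\m a\left(\tfrac g{7N}\right)\m z_g,\qquad\sum_g\twon{\m z_g}\le2\atomn{\m Z}.\label{eq:gridrep}
\end{equation}

On the grid $\{g/N\}$ the atoms form a unitary matrix, which can be absorbed into a Gaussian $\m\Psi$. The signal is then an $N\times L$ matrix $\m X^o$ with $K$ nonzero rows, and we solve
\begin{equation}
\min_{\m X}\mixn{\m X}\quad\text{subject to}\quad\m\Psi\m X=\m\Psi\m X^o.\label{eq:l21}
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{Revisiting the Full-Data Certificate}

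We shift the sample index so that it starts at $-\lfloor(N-1)/2\rfloor$. This multiplies atoms and sources by unimodular scalars, and changes neither the atomic norm nor $\sr(\m\Phi)$. Put
\[
\m B_\cT=\left[\m a(f_1),\dots,\m a(f_K),\tfrac1N\m a'(f_1),\dots,\tfrac1N\m a'(f_K)\right],\qquad \omega(f)=\min\{1,N^2\operatorname{dist}(f,\cT)^2\}.
\]
The next lemma is a localized form of the certificate in \cite{fg}.

\begin{lem}\label{lem:cert}
If $N\ge2400$ and $\Delta_\cT\ge3/N$, there is $\m W\in\bC^{N\times2K}$ such that
\[
\m W^H\m B_\cT=\m I,\qquad\twon{\m W}\le C,\qquad\mixn{\m W^H\m Z}\le C\atomn{\m Z}\ \text{ for all }\m Z.
\]
Moreover, for every $\m\Phi$ with unit rows, $\m V=\m W\left[\begin{smallmatrix}\m\Phi\\\m0\end{smallmatrix}\right]$ satisfies
\[
\m a^H(f_k)\m V=\m\phi_k,\qquad\twon{\m a^H(f)\m V}\le1-c\,\omega(f).
\]
\end{lem}
\begin{proof}See Appendix \ref{app:cert}.\end{proof}

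In particular $\atomn{\m Y^o}=\inp{\m V,\m Y^o}=\sum_k\twon{\m s_k}$. For an admissible signal,
\begin{equation}
\frobn{\m V}\le C\sqrt K,\qquad\twon{\m V}\le C\sqrt{K/r}.\label{eq:V}
\end{equation}

\subsection{Useful Lemmas}

In the next two lemmas $\m\Psi$ is Gaussian. The first is the Gaussian isoperimetric inequality \cite{ledoux} followed by a union bound.

\begin{lem}\label{lem:iso}
Consider at most $e^\ell$ sets of $M\times N$ matrices, each containing $\m\Psi$ with probability at least $\frac12$. With probability at least $1-e^{\ell-t^2}$, each set contains a matrix $\m\Psi'$ with $\frobn{\m\Psi-\m\Psi'}\le t$.
\end{lem}

The second bounds the worst conditioning, even when there are too few rows for a restricted isometry.

\begin{lem}\label{lem:small}
There is a numerical constant $C_0>1$ with the following property. Let $\cF$ be a family of at most $e^\ell$ subspaces of dimension at most $d<M$, and let
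\begin{equation}
\kappa^{2(M-d)}\ge C_0^M(1+\ell/M)^de^\ell.\label{eq:kappa}
\end{equation}
With probability at least $1-2e^{-M}$, we have $\twon{\m\Psi\m v}\ge\kappa^{-1}\sqrt M\twon{\m v}$ on every member of $\cF$.
\end{lem}
\begin{proof}See Appendix \ref{app:small}.\end{proof}

The third lemma is deterministic. It replaces a sum of many atoms by a short one, at a cost independent of $L$.

\begin{lem}\label{lem:maurey}
Let $\m b_g$ be unit vectors with $\twon{\m\Psi\m b_g}\le2\sqrt M$. Let $\m H=\m H_0+\sum_g\m b_g\m z_g$ and $\zeta=\sum_g\twon{\m z_g}$. For every integer $n\ge1$ there are unit rows $\m u_g$ and a probability vector $\m w$ with entries in $\frac1n\mathbb Z$ such that $\widetilde{\m H}=\m H_0+\zeta\sum_gw_g\m b_g\m u_g$ satisfies
\begin{equation}
\|\widetilde{\m H}-\m H\|_{\mathrm F}\le\frac{3\zeta}{\sqrt n},\qquad\|\m\Psi(\widetilde{\m H}-\m H)\|_{\mathrm F}\le\frac{3\zeta\sqrt M}{\sqrt n}.\label{eq:maurey}
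\end{equation}
Suppose in addition that $\kappa\ge1$ and that $\twon{\m\Psi\m v}\ge\kappa^{-1}\sqrt M\twon{\m v}$ on the span of the columns of $\m H_0$ and any $n$ of the $\m b_g$. Then
\begin{equation}
\frobn{\m H}\le\kappa\left(\frac{\frobn{\m\Psi\m H}}{\sqrt M}+\frac{6\zeta}{\sqrt n}\right).\label{eq:weak}
\end{equation}
\end{lem}
\begin{proof}
We may assume $\zeta>0$. Put $\m u_g=\m z_g/\twon{\m z_g}$ when $\m z_g\ne\m0$. Draw $n$ independent indices with probabilities $\twon{\m z_g}/\zeta$, and let $\m w$ be their empirical distribution. Then $\bE\widetilde{\m H}=\m H$, and independence gives
\[
\bE\left[\|\widetilde{\m H}-\m H\|_{\mathrm F}^2+M^{-1}\|\m\Psi(\widetilde{\m H}-\m H)\|_{\mathrm F}^2\right]\le5\zeta^2/n.
\]
Some outcome therefore satisfies \eqref{eq:maurey}. Applying the lower bound to the columns of $\widetilde{\m H}$ gives \eqref{eq:weak}.
\end{proof}

\subsection{Construction of the Good Event}

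Write $C_1$ for the constant in \eqref{eq:M}. We fix large constants in the order $C_2,C_3,C_4,C_1$, with $C_4$ an integer, and set
\[
\kappa=C_3(N/K)^{4K/M},\qquad n=C_4K.
\]
Call the uniform grid of size $7N$ \emph{coarse} and that of size $\lceil C_2\kappa N\rceil$ \emph{fine}. For $j\ge K$, let $\cF_j$ consist of all subspaces spanned by the columns of $\m B_{\cT'}$ together with at most $j$ coarse atoms, where $\cT'$ consists of $K$ fine grid points. These subspaces have dimension at most $2K+j$. There are at most $(e(1+G/j))^j$ multisets of size $j$ in a set of size $G$. Hence
\[
\log|\cF_j|\le\ell_j:=(K+j)\log(CN/K)+K\log\kappa,
\]
where $C$ depends only on $C_2$. Put $t^2=\ell_n+M/C_1$, and consider three events.
\begin{enumerate}
\item[(E1)] Every coarse atom satisfies $\twon{\m\Psi\m a(f)}\le2\sqrt M$.
\item[(E2)] $\twon{\m\Psi\m v}\ge\kappa^{-1}\sqrt M\twon{\m v}$ on every member of $\cF_K$.
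\item[(E3)] For every $\cS\in\cF_n$ there is $\m\Psi'$ with $\frobn{\m\Psi-\m\Psi'}\le t$ and $\twon{\m\Psi'\m v}\ge C_0^{-1}\sqrt M\twon{\m v}$ on $\cS$.
\end{enumerate}

Since $r\le K$, \eqref{eq:M} implies $M\ge C_1\log N$. By the tail bound \eqref{eq:gamma} in the Appendix, (E1) fails with probability at most $7Ne^{-M}\le e^{-M/2}$.

For (E2), use Lemma \ref{lem:small} with $d=3K$ and $\ell=\ell_K$. Because $(1+\ell/M)^d\le e^\ell$, condition \eqref{eq:kappa} follows from $\kappa^{2M-8K}\ge C_0^M(CN/K)^{4K}$. This holds when $M\ge8K$ and $C_3$ is large.

For (E3), take $C_1\ge2(2+C_4)$, so that $\dim\cS\le M/2$. Lemma \ref{lem:small} with $\ell=0$ and $\kappa=C_0$ shows that the stated lower bound on one subspace has probability at least $\frac12$. By Lemma \ref{lem:iso}, (E3) fails with probability at most $e^{-M/C_1}$.

All three events thus hold with probability at least $1-4e^{-cM}$. They involve neither the signal nor $L$, and we assume them from now on.

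By \eqref{eq:M}, $K/M\le1/C_1$ and $K\log(N/K)/M\le\log(2r)/C_1$. For $C_1\ge16$ it follows that $\kappa^2\le C_3^2\sqrt{2r}$ and $t^2/M\le C\log(2r)/C_1$. Therefore
\begin{equation}
\delta:=\frac{\kappa t}{\sqrt{rM}}\le\frac{C}{\sqrt{C_1}},\label{eq:delta}
\end{equation}
where $C$ does not depend on $C_1$.

\subsection{Analysis of $\widehat{\m Y}-\m Y^o$}

Let $\m Y^o$ be admissible, let $\widehat{\m Y}$ solve \eqref{eq:anm}, and put $\m H=\widehat{\m Y}-\m Y^o$. Then $\frobn{\m\Psi\m H}\le2\varepsilon\sqrt M$. Take any decomposition $\widehat{\m Y}=\sum_j\m a(\hat f_j)\hat{\m s}_j$ attaining the atomic norm, and set
\[
I=\sum_j\omega(\hat f_j)\twon{\hat{\m s}_j}.
\]
Lemma \ref{lem:cert} gives $\langle\m V,\widehat{\m Y}\rangle\le\|\widehat{\m Y}\|_{\mathcal A}-cI\le\inp{\m V,\m Y^o}-cI$. Thus
\begin{equation}
cI\le|\inp{\m V,\m H}|.\label{eq:I}
\end{equation}

If $\hat f_j$ is within $1/N$ of some $f_k$, expand $\m a(\hat f_j)$ to first order about $f_k$. By \eqref{eq:bern}, this gives
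\[
\m H=\m B_\cT\m X+\m Z,\qquad\atomn{\m Z}\le2\pi^2I.
\]
Since $\m X=\m W^H(\m H-\m Z)$ has $2K$ rows, $\mixn{\m X}\le C(\sqrt K\frobn{\m H}+I)$.

Round $\cT$ to a set $\cT'$ on the fine grid. By \eqref{eq:bern},
\[
\atomn{(\m B_\cT-\m B_{\cT'})\m X}\le\frac{C}{C_2\kappa}\mixn{\m X}.
\]
By \eqref{eq:gridrep}, we can therefore write $\m H$ as $\m B_{\cT'}\m X$ plus a sum of coarse atoms whose coefficient norms add up to
\[
\zeta\le CI+\frac{C}{C_2\kappa}\sqrt K\frobn{\m H}.
\]
Here $C$ is independent of $C_1,\dots,C_4$. On the other hand, (E1), (E2) and \eqref{eq:weak} with $K$ sampled atoms give
\begin{equation}
\frobn{\m H}\le\kappa\left(2\varepsilon+6\zeta/\sqrt K\right).\label{eq:H}
\end{equation}
For $C_2$ large, the last two inequalities imply
\begin{equation}
\zeta\le C(I+\sqrt K\varepsilon).\label{eq:zeta}
\end{equation}

\subsection{Completion of the Proof of Part (a)}

Apply Lemma \ref{lem:maurey} again, now with $n$ sampled atoms. The columns of the resulting $\widetilde{\m H}$ lie in some $\cS\in\cF_n$. Let $\m U$ be an orthonormal basis of $\cS$, take $\m\Psi'$ from (E3), and define
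\[
\m\Lambda=(\m U^H\m\Psi'^H)^\dagger\m U^H\m V,
\]
where $\dagger$ denotes the pseudoinverse. Then $\langle\m V,\widetilde{\m H}\rangle=\langle\m\Lambda,\m\Psi'\widetilde{\m H}\rangle$. By \eqref{eq:V},
\[
\frobn{\m\Lambda}\le C\sqrt{K/M},\qquad\twon{\m\Lambda}\le C\sqrt{K/(rM)}.
\]
Now decompose
\[
\inp{\m V,\m H}=\langle\m V,\m H-\widetilde{\m H}\rangle+\langle\m\Lambda,\m\Psi\widetilde{\m H}\rangle+\langle(\m\Psi'-\m\Psi)^H\m\Lambda,\widetilde{\m H}\rangle.
\]
By \eqref{eq:maurey}, the first two terms total at most $C\zeta\sqrt{K/n}+C\sqrt K\varepsilon$ in absolute value. The third term is where the stable rank enters. By \eqref{eq:maurey} and \eqref{eq:H}, its absolute value is at most
\[
t\twon{\m\Lambda}\|\widetilde{\m H}\|_{\mathrm F}\le C\delta(\zeta+\sqrt K\varepsilon).
\]
Together with \eqref{eq:I} and \eqref{eq:zeta}, this yields
\[
I\le C(C_4^{-1/2}+\delta)I+C(1+\delta)\sqrt K\varepsilon,
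\]
with $C$ independent of $C_4$ and $C_1$. Choose $C_4$ large and then, using \eqref{eq:delta}, choose $C_1$ large. We obtain $I\le C\sqrt K\varepsilon$, and \eqref{eq:H} and \eqref{eq:zeta} give \eqref{eq:noise}.

If $\varepsilon=0$, then $\m H=\m0$ and $I=0$. Every optimal decomposition is therefore supported on $\cT$. It coincides with \eqref{eq:model}, because the $\m a(f_k)$ are linearly independent.

\subsection{Proof of Part (b)}

The following lemma turns one bad null vector into a bad signal of prescribed stable rank.

\begin{lem}\label{lem:bad}
Let $q\le\min\{K,L\}$ be a positive integer. Suppose that $\m D\m h=\m0$ and $\onen{\m h_T}>\sqrt q\onen{\m h_{T^c}}$, where $|T|=K$. Then some $\m X$ with $L$ columns, supported on $T$, with unit rows there and stable rank $q$, does not minimize $\mixn\cdot$ among the matrices with the same image under $\m D$.
\end{lem}
\begin{proof}
Label $T$ by $1,\dots,K$. For $l\le q$ put $X_{kl}=q^{-1/2}\operatorname{sgn}(h_k)e^{i2\pi k(l-1)/K}$, with $\operatorname{sgn}0=1$, and set all other entries to zero. The $q$ nonzero columns are orthogonal, with squared norm $K/q$. Subtract $\tau\m h$ from the first column. The right derivative of the $\ell_{2,1}$ norm at $\tau=0$ is $\onen{\m h_{T^c}}-q^{-1/2}\onen{\m h_T}<0$.
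\end{proof}

Let $q=\lceil r\rceil$ and $G=\lfloor N/3\rfloor$, and let $\m D$ have columns $\m\Psi\m a(g/G)$, $1\le g\le G$. By Lemma \ref{lem:cert}, the atomic norm of a signal on this grid equals the $\ell_{2,1}$ norm of its coefficients. The hypothesis of part (b) and Lemma \ref{lem:bad} therefore force
\[
\onen{\m h_T}\le\sqrt q\onen{\m h_{T^c}}\qquad\text{whenever }\m D\m h=\m0,\ |T|=K.
\]
In particular $M\ge K$. Moreover, if $\m x$ is supported on $T$ and $\m D\m z=\m D\m x$, then
\begin{equation}
\onen{\m x}\le\onen{(\m x-\m z)_T}+\onen{\m z_T}\le\sqrt q\onen{\m z}.\label{eq:quot}
\end{equation}

Put $k=\lfloor K/2\rfloor$. There are at least $(G/4k)^{k/2}$ subsets of size $k$ whose pairwise intersections have size less than $k/2$ \cite[Lemma~10.12]{fr}. Equip the range of $\m D$ with the norm $\m y\mapsto\min\{\onen{\m z}:\m D\m z=\m y\}$. The images of the indicators of these subsets, divided by $k$, lie in the unit ball. By \eqref{eq:quot}, they are at least $q^{-1/2}$ apart. Comparing volumes in real dimension at most $2M$ gives
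\[
(G/4k)^{k/2}\le(1+2\sqrt q)^{2M}.
\]
Together with $M\ge K$, this proves part (b).

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof2}

The positive part follows the same plan, but we must now find the best certificate for a typical matrix. Constants in this section may depend on $m$, $\rho$ and $\beta$. The letter $T$ denotes a set of $K$ row indices.

\subsection{Analysis of a Typical Matrix}

\begin{lem}\label{lem:rmt}
Let $M/K\to m>1$, and let $\m B$ be an $M\times K$ Gaussian matrix. Let $\m\Sigma$ be deterministic, with $\m\Sigma\ge\lambda\m I$ for a fixed $\lambda>0$ and $\tr\m\Sigma=O(M)$. Put
\[
\m G=\m B^H\m\Sigma^{-1}\m B,\qquad z_K(x)=\frac1K\tr(\m\Sigma+x\m I)^{-1}-\frac1x.
\]
For each fixed $x>0$, $\lambda_{\min}(\m G)/K\ge z_K(x)-o(1)$ in probability. If $\liminf z_K(x)>0$, then also $\tr\m G^{-1}\le x+o(1)$ in probability.
\end{lem}
\begin{proof}See Appendix \ref{app:rmt}.\end{proof}

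For a probability vector $\m w$ on $T^c$, define
\begin{equation}
\m\Sigma=\lambda\m I+\sum_{j\notin T}w_j\m\psi_j\m\psi_j^H,\qquad\m G=\m\Psi_T^H\m\Sigma^{-1}\m\Psi_T.\label{eq:G}
\end{equation}

\begin{prop}\label{prop:typical}
If $m>m^*$, there are $\lambda,c>0$ and $\theta<1$ such that the following holds for any sequence $n=O(K)$ and all large $K$. For each $T$ and each $\m w$ with entries in $\frac1n\mathbb Z$, with probability at least $\frac12$,
\begin{equation}
\lambda_{\min}(\m G)\ge cK,\qquad\tr(\m\Phi^H\m G^{-1}\m\Phi)\le\theta^2\label{eq:typical}
\end{equation}
for all $\m\Phi$ with unit rows and $\sr(\m\Phi)\ge r$.
\end{prop}
\begin{proof}
For $y>0$ put
\[
F(\m w)=\frac1K\tr\Big(y\m I+\sum_{j\notin T}w_j\m\psi_j\m\psi_j^H\Big)^{-1}.
\]
At most $n$ columns enter this expression. Replacing one of them changes it by at most $1/(Ky)$. By the bounded differences inequality, $F(\m w)-\bE F(\m w)\to0$ in probability, uniformly in the choice of $\m w$.

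The function $\bE F$ is convex and symmetric on the simplex, so it is smallest at uniform weights. By the Marchenko--Pastur law, its value there tends to the positive solution $g=g(y)$ of
\begin{equation}
m=gy+\frac{g}{1+\nu g},\qquad\nu=\frac\rho{1-\rho}.\label{eq:mp}
\end{equation}
The right side increases with $g$. Also, $\m\Sigma$ is independent of $\m\Psi_T$, and $\tr\m\Sigma\le(2+\lambda)M$ with probability tending to one. Lemma \ref{lem:rmt} thus applies conditionally on $\m\Sigma$, with
\[
z_K(x)\ge g(x+\lambda)-1/x-o(1).
\]
Since that lemma holds for every sequence of matrices $\m\Sigma$, its conclusions are uniform in $\m w$.

Suppose $r/K\to0$, so that $m>4(1-\rho)$. Take $x=1-2\rho$. At $y=x$ and $g=1+1/x$, the right side of \eqref{eq:mp} equals $4(1-\rho)$. Hence $g(x)-1/x>1$. Choose $\lambda>0$ and $\theta<1$ with $g(x+\lambda)-1/x>\theta^{-2}$. Then $\lambda_{\min}(\m G)\ge K\theta^{-2}$ with probability tending to one. This gives \eqref{eq:typical}, because $\frobn{\m\Phi}^2=K$.

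Suppose $r/K\to1$, so that $m>2-\rho$. At $y=g=1$ the right side of \eqref{eq:mp} equals $2-\rho$, so $g(1)>1$. Choose $x<\theta^2<1$ and $\lambda>0$ with $g(x+\lambda)>1/x$. Lemma \ref{lem:rmt} gives $\lambda_{\min}(\m G)\ge cK$ and
\[
\tr(\m\Phi^H\m G^{-1}\m\Phi)\le\frac Kr\tr\m G^{-1}\le x+o(1)\le\theta^2.\qedhere
\]
\end{proof}

\subsection{Recovery Above the Threshold}

Let $m>m^*$. The statements below hold with probability tending to one. Since $\log N=O(\log K)$, all columns satisfy $\twon{\m\psi_j}\le2\sqrt M$.

Choose $\alpha\in(0,1)$ with $(1+\alpha)\beta<m-1-\alpha$. Apply Lemma \ref{lem:small} to the coordinate subspaces of dimension $d=K+\lceil\alpha K\rceil$, with $\ell=d\log(eN/d)$. Equality in \eqref{eq:kappa} gives
\begin{equation}
\frac{\log\kappa^2}{\log r}\to\frac{(1+\alpha)\beta}{m-1-\alpha}<1.\label{eq:exponent}
\end{equation}
By \eqref{eq:weak}, for every $T$ and every $\m H$ with $\m\Psi\m H=\m0$,
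\begin{equation}
\frobn{\m H}\le\frac{6\kappa}{\sqrt{\alpha K}}\mixn{\m H_{T^c}}.\label{eq:weakgrid}
\end{equation}

Take $\lambda$ and $\theta$ from Proposition \ref{prop:typical}. Choose an integer $n$ of order $K$ with $3\sqrt{M/(n\lambda)}\le(1-\theta)/4$. The logarithm of the number of pairs $(T,\m w)$ is $O(K\log(N/K))=O(K\log r)$. By Lemma \ref{lem:iso}, every pair has a matrix $\m\Psi'$ that satisfies \eqref{eq:typical} and
\[
\frobn{\m\Psi-\m\Psi'}\le C\sqrt{K\log r}.
\]

Now fix any $T$, any $\m\Phi$ with unit rows and $\sr(\m\Phi)\ge r$, and any nonzero $\m H$ with $\m\Psi\m H=\m0$. By \eqref{eq:weakgrid} we may normalize $\mixn{\m H_{T^c}}=1$. Lemma \ref{lem:maurey} provides $\m w$ and $\widetilde{\m H}$ with
\[
\widetilde{\m H}_T=\m H_T,\qquad\|\widetilde{\m H}_j\|_2=w_j\ (j\notin T),\qquad\|\m\Psi\widetilde{\m H}\|_{\mathrm F}\le3\sqrt{M/n},\qquad\|\widetilde{\m H}\|_{\mathrm F}\le\frac{C\kappa}{\sqrt K}.
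\]
Form $\m\Sigma$ and $\m G$ as in \eqref{eq:G} from the matrix $\m\Psi'$ that belongs to $(T,\m w)$. Put $\m\Lambda=\m\Sigma^{-1}\m\Psi'_T\m G^{-1}\m\Phi$. Then
\[
\m\Psi_T'^H\m\Lambda=\m\Phi,\qquad\m\Lambda^H\m\Sigma\m\Lambda=\m\Phi^H\m G^{-1}\m\Phi.
\]
Taking the trace and the spectral norm in the second identity gives
\[
\sum_{j\notin T}w_j\|\m\psi_j'^H\m\Lambda\|_2^2+\lambda\frobn{\m\Lambda}^2\le\theta^2,\qquad\twon{\m\Lambda}\le\frac C{\sqrt r}.
\]
The first identity gives
\[
\inp{\m\Phi,\m H_T}=-\sum_{j\notin T}\langle\m\psi_j'^H\m\Lambda,\widetilde{\m H}_j\rangle+\langle\m\Lambda,\m\Psi\widetilde{\m H}\rangle+\langle(\m\Psi'-\m\Psi)^H\m\Lambda,\widetilde{\m H}\rangle.
\]
By Cauchy--Schwarz, the three terms are at most $\theta$, $(1-\theta)/4$ and $C\kappa\sqrt{(\log r)/r}$ in absolute value. The last bound tends to zero by \eqref{eq:exponent}. Hence
\begin{equation}
|\inp{\m\Phi,\m H_T}|\le\theta'\mixn{\m H_{T^c}},\qquad\theta'=\frac{1+\theta}2<1.\label{eq:margin}
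\end{equation}
For a signal $\m X^o$ with support $T$ and phases $\m\Phi$, convexity now gives
\[
\mixn{\m X^o+\m H}\ge\mixn{\m X^o}+\inp{\m\Phi,\m H_T}+\mixn{\m H_{T^c}}>\mixn{\m X^o}.
\]
Thus $\m X^o$ is the unique solution of \eqref{eq:l21}.

\subsection{Failure Below the Threshold}

Deleting rows of $\m\Psi$ preserves failure, so we may assume $1<m<m^*$. The two terms in \eqref{eq:mstar} come from different obstructions. The term $1+\beta$ is due to rare supports.

\begin{lem}\label{lem:rare}
If $1<m<1+\beta$, then with probability tending to one there are $T$ and $\m h$ with $\m\Psi\m h=\m0$ and $\onen{\m h_T}>\sqrt{\lceil r\rceil}\onen{\m h_{T^c}}$.
\end{lem}
\begin{proof}See Appendix \ref{app:rare}.\end{proof}

By Lemma \ref{lem:bad}, recovery fails in this case.

The other term is already visible on a fixed support $T$. Let $\m P$ be the orthogonal projection onto the range of $\m\Psi^H$, and let $\m P_{TT}$ be its principal submatrix. If a signal with phases $\m\Phi$ solves \eqref{eq:l21}, the optimality conditions give $\m V=\m P\m V$ with $\m V_T=\m\Phi$ and all rows of norm at most one. Comparing with the solution of least Frobenius norm, we get
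\begin{equation}
\tr(\m\Phi^H\m P_{TT}^{-1}\m\Phi)\le\frobn{\m V}^2\le N.\label{eq:necessary}
\end{equation}

Suppose $m<2-\rho$, and take $\m\Phi=\m I_K$. The vectors in the range of $\m P$ that vanish on $T\setminus\{k\}$ form a uniformly random subspace of dimension $M-K+1$ in $\bC^{N-K+1}$. The number $1/(\m P_{TT}^{-1})_{kk}$ is the squared length of the projection of the $k$th coordinate vector onto this subspace. It has the $\mathrm{Beta}(M-K+1,N-M)$ law, which concentrates exponentially about its mean. Hence, in probability,
\[
\frac1N\tr\m P_{TT}^{-1}\to\frac{1-\rho}{m-1}>1,
\]
contradicting \eqref{eq:necessary}.

Finally, suppose $r/K\to0$ and $m<4(1-\rho)$. The spectral distribution of $(N/K)\m P_{TT}$ converges in probability to a law whose support has left endpoint
\[
\left(\sqrt{m(1-\rho)}-\sqrt{1-m\rho}\right)^2.
\]
This is Wachter's law \cite{wachter,collins} if $\rho>0$, and the Marchenko--Pastur law if $\rho=0$. The endpoint increases with $m>1$ and equals one at $m=4(1-\rho)$. So there are $\eta>0$ and $\mu<1$ such that, with probability tending to one, the smallest $q=\lfloor\eta K\rfloor$ eigenvalues are at most $\mu$.

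Let $\m U\in\bC^{K\times q}$ hold the corresponding eigenvectors. Its range is uniformly distributed, so all its rows have norm $(1+o(1))\sqrt{q/K}$. Normalizing the rows gives $\m\Phi$ with $\sr(\m\Phi)=(1+o(1))q\ge r$ and
\[
\tr(\m\Phi^H\m P_{TT}^{-1}\m\Phi)\ge\frac N{K\mu}\frobn{\m U^H\m\Phi}^2=(1+o(1))\frac N\mu.
\]
This again contradicts \eqref{eq:necessary}, and the proof is complete.

\section{Conclusion}\label{sec:concl}

Convex optimization benefits from multiple channels uniformly over frequencies and sources, provided that the sources have large stable rank. We determined the order of this gain for atomic norm minimization, with a converse valid for every measurement matrix. For $\ell_{2,1}$ minimization with Gaussian measurements we obtained the exact threshold.

Three questions remain open here: the exact threshold when $r/K$ tends to a limit in $(0,1)$, the exact constants off the grid, and whether a carefully designed selection of rows can attain \eqref{eq:M}.

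\appendix

\subsection{Proof of Lemma \ref{lem:cert}}\label{app:cert}

We use \cite[Proposition~2.3 and Section~4]{fg}. If $f_c\ge10^3$ and $\Delta_\cT\ge1.26/f_c$, then for all unimodular $v_1,\dots,v_K$ there is a trigonometric polynomial $p$ of degree $f_c$ with $p(f_k)=v_k$, $p'(f_k)=0$ and $|p|\le1$. It is obtained by solving a fixed linear system, so $p=\sum_kv_kp_k$ with $p_k$ independent of the signs. Consequently
\[
p_k(f_j)=\delta_{jk},\qquad p_k'(f_j)=0,\qquad\sum_k|p_k|\le1.
\]

Take $f_c=\lceil0.42N\rceil$ and $s=\lfloor N/30\rfloor$, and let
\[
b(f)=\left(\frac{\sin\pi sf}{s\sin\pi f}\right)^4.
\]
For $|f|\le\frac12$ we have $0\le b(f)\le1-c\min\{1,N^2f^2\}$ and $b(f)\le C(1+N|f|)^{-4}$. Define
\[
u_k(f)=p_k(f)b(f-f_k),\qquad u_{K+k}(f)=\frac N{2\pi}\sin(2\pi(f-f_k))\,u_k(f).
\]
These polynomials have degree at most $0.49N$. So there is $\m W$ with $\m a^H(f)\m W=[u_1(f),\dots,u_{2K}(f)]$. Their values and derivatives on $\cT$ give $\m B_\cT^H\m W=\m I$. The assertions about $\m V$ follow from
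\[
\sum_{k\le K}|u_k(f)|\le\max_kb(f-f_k)\le1-c\,\omega(f).
\]

By the decay of $b$ and the separation, $\sum_{k\le2K}|u_k|\le C$ and $\int|u_k|\le C/N$. The first bound says that $\onen{\m W^H\m a(f)}\le C$, which gives $\mixn{\m W^H\m Z}\le C\atomn{\m Z}$. Both bounds and Cauchy--Schwarz give
\[
\twon{\m W\m x}^2=N\int\Big|\sum_kx_ku_k\Big|^2\le CN\sum_k|x_k|^2\int|u_k|\le C\twon{\m x}^2.
\]

\subsection{Proof of Lemma \ref{lem:small}}\label{app:small}

For a unit vector $\m v$, $\twon{\m\Psi\m v}^2$ has the Gamma law of shape $M$. Hence
\begin{equation}
\bP(\twon{\m\Psi\m v}^2\ge u)\le2^Me^{-u/2},\qquad\bP(\twon{\m\Psi\m v}^2\le u)\le(eu/M)^M.\label{eq:gamma}
\end{equation}
The unit sphere of each subspace has an $\eta$-net with at most $(1+2/\eta)^{2d}$ points.

First take $\eta=\frac12$ and $u=2(\ell+5M)$. Except with probability $e^{-M}$, the norm of $\m\Psi$ on every member of $\cF$ is at most $D\sqrt M$, where $D=7\sqrt{1+\ell/M}$.

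Next take $\eta=1/(\kappa D)$. The probability that some net point satisfies $\twon{\m\Psi\m v}\le2\sqrt M/\kappa$ is at most
\[
e^\ell(3\kappa D)^{2d}(4e/\kappa^2)^M.
\]
By \eqref{eq:kappa} with $C_0=1764e^2$, this is at most $e^{-M}$. Passing from the net to the sphere loses at most $\sqrt M/\kappa$.

\subsection{Proof of Lemma \ref{lem:rmt}}\label{app:rmt}

It suffices to argue along subsequences on which the spectral distribution of $\m\Sigma^{-1}$ converges to some law $\mu$. The matrices $\m\Sigma^{-1}$ are bounded, and the trace condition gives $\mu(\{0\})=0$. Moreover,
\[
z_K(x)\to z(x)=-\frac1x+m\int\frac{u}{1+ux}\,d\mu(u).
\]
We use two known facts. The spectral distribution of $\m G/K$ converges to a law whose Stieltjes transform $s(\cdot)$ satisfies $z(s(y))=y$ off the support \cite{silv}. Since $m(1-\mu(\{0\}))>1$, the smallest eigenvalue of $\m G/K$ converges to the left endpoint of that support. This endpoint is positive and equals $\max_{x>0}z(x)$ \cite[Theorem~1.2]{bs}.

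The first claim follows at once. It also follows that $\tr\m G^{-1}\to s(0)$, which is a positive root of $z$. The function $xz(x)$ is increasing on $(0,\infty)$, so $z(x)>0$ implies $s(0)<x$.

\subsection{Proof of Lemma \ref{lem:rare}}\label{app:rare}

Here $\beta>0$, so $N/K\to\infty$. Reserve $2M$ columns. From the others form $K$ disjoint blocks of size $J=\lfloor(N-2M)/K\rfloor$. Then $\log J=(\beta+o(1))\log r$.

Draw a unit vector $\m x$ as follows. Pick one position uniformly in each block. Give these positions independent values uniform on the annulus $\{1\le|\xi|\le2\}$, and normalize. The nonzero entries then have moduli between $1/(2\sqrt K)$ and $2/\sqrt K$.

Put $\tau=r\log^2r$ and $Q=\bE_{\m x}\exp(-\tau\twon{\m\Psi\m x}^2)$. Let $\m x'$ be an independent copy of $\m x$, and put $\chi=\m x^H\m x'$. Gaussian integration gives
\begin{equation}
\bE Q=(1+\tau)^{-M},\qquad\frac{\bE Q^2}{(\bE Q)^2}=\bE\left(1-\frac{\tau^2|\chi|^2}{(1+\tau)^2}\right)^{-M}.\label{eq:second}
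\end{equation}
We show that the ratio tends to one. The number $j$ of positions shared by $\m x$ and $\m x'$ is binomial with parameters $K$ and $1/J$. Thus $\bP(j\ge aK)\le2^KJ^{-aK}$ for $a>0$. Fix $0<\alpha<1/(100m)$ with $m-1<(1-\alpha)\beta$, and split the expectation into three ranges.

\emph{Range $j\le\alpha K$.} Here $|\chi|\le4\alpha$, so the integrand is at most $e^{2M|\chi|^2}$. Given the positions and moduli, $\chi$ is a sum of terms with independent uniform phases and total variance $\sigma^2\le16j/K^2$. Expanding the power gives $\bE|\chi|^{2p}\le p!\,\sigma^{2p}$. The conditional expectation is therefore at most $(1-2M\sigma^2)^{-1}\le1+64Mj/K^2$. This range contributes at most $1+64M/(KJ)=1+o(1)$.

\emph{Range $\alpha K<j\le(1-\alpha)K$.} At least $\alpha/4$ of the energy of $\m x$ lies off the shared positions, so $|\chi|^2\le1-\alpha/4$. The contribution is at most $2^KJ^{-\alpha K}(4/\alpha)^M=o(1)$.

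\emph{Range $j>(1-\alpha)K$.} The integrand is at most $(1+\tau)^{M-K+2}(1-|\chi|^2)^{-(K-2)}$. The uniform density on the annulus is bounded by a constant times the complex Gaussian density. So the vector of nonzero entries of $\m x'$ has density at most $C^K$ with respect to the uniform law on the unit sphere of $\bC^K$. Under that law, $|\chi|^2$ is dominated by a variable $v$ with density $(K-1)(1-v)^{K-2}$ on $[0,1]$, and $\bE(1-v)^{-(K-2)}=K-1$. The contribution is therefore at most
\[
C^KJ^{-(1-\alpha)K}(1+\tau)^{M-K+2}=o(1).
\]

By Chebyshev's inequality, $Q\ge\frac12(1+\tau)^{-M}$ with probability tending to one. Some $\m x$ of the above form then satisfies
\[
\twon{\m\Psi\m x}^2\le\frac{M\log(1+\tau)+\log2}{\tau}=o(K/r).
\]
By Lemma \ref{lem:small}, applied to its adjoint, the reserved $M\times2M$ submatrix has smallest singular value at least $c\sqrt M$ with probability tending to one. So there is $\m z$ supported on the reserved columns with $\m\Psi\m z=\m\Psi\m x$ and
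\[
\onen{\m z}\le\sqrt{2M}\twon{\m z}\le C\twon{\m\Psi\m x}=o(\sqrt{K/r}).
\]
Since $\onen{\m x}\ge\sqrt K/2$, we may take $\m h=\m x-\m z$ and let $T$ be the support of $\m x$.

\subsection{Proof of Corollary \ref{cor:random}}

Take $r=K$, so that $1+\beta=\gamma$. With probability tending to one, \eqref{eq:weakgrid} holds, and \eqref{eq:margin} holds with $\m\Phi=\m I_K$, for every $T$. By the Hahn--Banach theorem, each $T$ then has a matrix $\m V\in\bC^{N\times K}$, with columns in the range of $\m\Psi^H$, such that $\m V_T=\m I$ and $\twon{\m V_j}\le\theta'$ for $j\notin T$.

For independent uniform phases, the inequality of Eldar and Rauhut \cite{er}, restated in \cite[Lemma~4]{ytex}, gives
\[
\bP(\twon{\m V_j\m\Phi}\ge1)\le e^{-cL},\qquad c=\theta'^{-2}-\log\theta'^{-2}-1>0.
\]
Except with probability $Ne^{-cL}$, all rows of $\m V\m\Phi$ outside $T$ have norm less than one. Every nonzero $\m H$ with $\m\Psi\m H=\m0$ is orthogonal to $\m V\m\Phi$ and has $\m H_{T^c}\ne\m0$. Hence $|\inp{\m\Phi,\m H_T}|<\mixn{\m H_{T^c}}$, and recovery follows.

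\end{document}
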